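# No Continuous Hierarchy of Effective Temperatures in Monotone, Regular Aging of Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some mean-field glasses are predicted to age with a continuum of effective temperatures. We prove that a spherical spin glass quenched from a random configuration cannot approach this state monotonically and regularly. Monotonicity refers to the decay of correlation and response. Regularity asks that the fluctuation–dissipation ratios stay bounded above and below, and that the ratio at fixed observation time have bounded variation of some finite order. We assume these properties and do not derive them. Under them, the exact dynamical equations admit no interval of ultrametric aging correlations, for any polynomial mixture of degree at least three and any bath temperature. At zero temperature, if the fluctuation–dissipation plot also converges, gradient flow freezes throughout the full replica-symmetry-breaking phase and stays strictly above the ground-state energy. If each discrete scale moreover has one temperature, every $(2+s)$ model with a predicted continuous branch breaks ergodicity strongly.

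*Introduction.—* The theory of aging in mean-field glasses rests on two asymptotic solutions of the dynamical equations. One has a single slow time scale and a single effective temperature [1]. The other has a continuum of both, and its correlations compose ultrametrically [2,3]. The second is the dynamical form of full replica symmetry breaking (FRSB). Both are obtained by discarding time derivatives, which leaves open whether a quench ever approaches them.

Lang, Citro, Leuzzi, and Ricci-Tersenghi recently classified these solutions for mixed spherical models [4]. Assuming ultrametricity between scales and local equilibration, they found three phases with a continuous branch: FRSB, 1-FRSB, and 2-FRSB. In all of them the system forgets its past. In the FRSB phase they predict that gradient flow reaches the algorithmic bound [5–7], which there equals the ground-state energy [5].

The numerical evidence is divided. The data of Ref. [4] drift slowly toward the predicted curves. Earlier integrations of the same equations suggest permanent memory [8], as do studies of related models and protocols [9–11]. Rigorous long-time results cover the pure two-spin model [12], high temperature [13], and the threshold energy of pure models [14]. They do not test the continuous solution.

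Here we show that the continuous solution is incompatible with the exact equations if the relaxation is monotone and its fluctuation–dissipation (FD) ratio is regular, in the senses defined below. We assume no scaling form and no rate of convergence, so arbitrarily slow crossovers are covered. With convergence of the FD plot as a further assumption, it follows that gradient flow is not optimal in the FRSB phase. We do not prove monotonicity or regularity, and every conclusion about the actual quench is conditional on them.

*Model and regular aging.—* Let the energy on the sphere $|\boldsymbol\sigma|^2=N$ be Gaussian with covariance $Nf(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$. Here $f$ is a polynomial of degree at least three, with nonnegative coefficients and $f(0)=f'(0)=0$. Write $C_{tw}$ and $R_{tw}$ for the correlation and response, and set $\Sigma=f''(C)R$. After a quench from a random configuration to temperature $T\ge0$, the mean-field equations [1,15] read, for $t\ge w$,

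$$\partial_tC_{tw}=-\mu(t)C_{tw}+\int_0^t\Sigma_{tu}C_{uw}\,du+\int_0^w f'(C_{tu})R_{wu}\,du,\tag{1}$$

$$\partial_tR_{tw}=-\mu(t)R_{tw}+\int_w^t\Sigma_{tu}R_{uw}\,du,\tag{2}$$

$$\mu(t)=T+\int_0^t\big[\Sigma_{tu}C_{tu}+f'(C_{tu})R_{tu}\big]du.\tag{3}$$

The function $C$ is symmetric, and $C_{tt}=R_{tt}=1$. All our statements concern the solution of these equations. The energy, integrated response, and FD ratio are

$$E(t)=-\int_0^tf'(C_{tu})R_{tu}\,du,\qquad \chi_{tw}=\int_w^tR_{tu}\,du,\qquad X=\frac{R_{tw}}{\partial_wC_{tw}}.$$

We call the solution **monotone** if, for $t$ beyond some $t_0$, both $C_{tw}$ and $R_{tw}$ are nonincreasing in $t$, and $C_{tw}$ is nondecreasing in $w$. The frozen overlap

$$q_0=\lim_{w\to\infty}\lim_{t\to\infty}C_{tw}$$

then exists. Weak ergodicity breaking means $q_0=0$, and strong ergodicity breaking means $q_0>0$. If $q_0=1$, we say that the system *freezes*.

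Let $J\subset(q_0,1)$ be a compact interval of positive length. The solution is **regular on $J$** if there are finite $K$ and $\rho\ge1$ such that the following hold for all large $t$. First, whenever $C_{tw}\in J$,

$$K^{-1}\le X\le K,\qquad K^{-1}|\partial_tC_{tw}|\le\partial_t\chi_{tw}\le K|\partial_tC_{tw}|.\tag{4}$$

Thus the FD plot has a nondegenerate slope whichever time is varied. For $q\in J$ there is then a unique $w=w_q(t)$ with $C_{tw}=q$, and $w_q(t)\to\infty$. Let $\Psi_t(q)$ and $X_t(q)=-\Psi_t'(q)$ be the values of $\chi$ and $X$ at this point. Second, for every increasing sequence $q_1,q_2,\dots$ in $J$,

$$\sum_i|X_t(q_{i+1})-X_t(q_i)|^\rho\le K.\tag{5}$$

Given (4), condition (5) holds for concave FD plots, even if their slopes form staircases with ever more steps. It also holds if the plots have a bounded number of inflection points, or if the $X_t$ are uniformly Hölder continuous.

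*Absence of a continuous hierarchy.—* The *level* of a time interval $I=[w,t]$ is $C_{tw}$. Its *defect* is

$$d(I)=\max_{u\in I}\min(C_{tu},C_{uw})-C_{tw}.$$

The dynamics is *ultrametric on $J$* if $d([w,t])\to0$ as $t\to\infty$, uniformly over $C_{tw}\in J$. This is the defining property of a continuous branch [2,4]. On such a branch the predicted response and FD ratio are

$$y(q)=f''(q)^{-1/2},\qquad X_F=-y'=\frac{f'''}{2f''^{3/2}}.$$

**Theorem 1.** *Let $T\ge0$. If the solution is monotone and is regular on $J\subset(q_0,1)$, then it is not ultrametric on $J$.*

In particular, none of the FRSB, 1-FRSB, and 2-FRSB solutions of Ref. [4] is the limit of a monotone, regular relaxation.

The obstruction is an exact finite-time identity. With $q=C_{tw}$, define

$$G=\mu(t)-\int_w^t\Sigma_{tu}\,du,\qquad U=2\sqrt{f''(q)}-G-f''(q)\chi_{tw},$$

$$\Pi=qG-f'(q)\chi_{tw}-\int_0^w\big[\Sigma_{tu}C_{tu}+f'(C_{tu})R_{tu}\big]du.$$

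Regard these as functions of $q$ at fixed $t$, and put $k=2f''/f'''=y/X_F$. Since $G'=f''X_t$, differentiation gives

$$U'=f'''(y-\Psi_t),\qquad \Pi'=G-f''\Psi_t=kU'-U.\tag{6}$$

Hence $Q=\Pi-kU$ obeys the balance equation

$$Q'=\omega U,\qquad \omega=\frac{yX_F'}{X_F^2}.\tag{7}$$

The asymptotic solution has $U=0$. At finite times $U$ is positive, because a continuous trajectory cannot be exactly ultrametric. In the End Matter we find times and levels at which $Q$ is much smaller than a given bound on $U$. Equation (7) then improves that bound. Iteration drives $U$ to zero within a bounded time interval, which is impossible.

*The $(2+s)$ models.—* Now let $T=0$. The energy decreases to a limit $E_\infty$, and the algorithmic bound is

$$E_{\rm alg}=-\int_0^1\sqrt{f''(q)}\,dq.$$

The FRSB phase consists of the mixtures for which $X_F$ is nondecreasing. For $f=\lambda q^2+(1-\lambda)q^s$, this is the region [4]

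$$\frac{s^2(s-1)}{(s-2)(s^2+s+6)}\le\lambda<1.$$

**Theorem 2.** *Let $T=0$ and let $X_F$ be nondecreasing on $(0,1]$. Suppose that the solution is monotone, that it is regular on every compact interval in $(q_0,1)$, and that $\Psi_t$ converges on $(q_0,1)$. Then $q_0=1$ and $E_\infty>E_{\rm alg}$.*

A monotone gradient flow in this phase therefore either freezes above the ground state, or has an FD plot that is irregular or fails to converge. Local equilibration is not assumed.

With local equilibration we can also treat the 1-FRSB phase. Call $q$ a *scale endpoint* if $G\Psi_t\to1$ at $q$, which is the endpoint condition of Refs. [2,4]. *Local equilibration* means that $\lim_t\Psi_t$ is affine on every interval containing no scale endpoint.

**Theorem 3.** *Let $T=0$ and $f=\lambda q^2+(1-\lambda)q^s$, with $s\ge4$ and*

$$\frac{s}{3(s-2)}<\lambda<1.$$

*Suppose that the solution satisfies the three assumptions of Theorem 2 and local equilibration. Then $q_0>0$ and $E_\infty>E_{\rm alg}$.*

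The lower boundary is the line at which Ref. [4] predicts the onset of a continuous branch. Under these assumptions, no weak glass exists beyond it.

*Discussion.—* The continuous solution solves the asymptotic equations. What fails is the possibility of approaching it monotonically and regularly. Theorems 2 and 3 agree with the permanent memory reported in Ref. [8], whose $(2+s)$ mixtures with $s\ge4$ all lie in the range of Theorem 3. Freezing also resembles the shrinking region of exploration seen in Refs. [9,11].

The $(2+9)$ model at $\lambda=0.9$, integrated in Ref. [4], offers a test. If its relaxation remains monotone and regular, the observed drift cannot end on the 1-FRSB solution. Each assumption concerns quantities that such an integration already computes.

Our results do not apply to weakly driven steady states, where dynamical ultrametricity has been observed [16], since the drive changes Eq. (1). They also give no value for $E_\infty-E_{\rm alg}$. Computing that gap, and deriving monotonicity and regularity from the equations, remain open.

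## End Matter

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the solution and on fixed intervals of correlations. They are uniform over late times and over the small parameter $\Delta$ introduced below.

*Dynamical equations.—* We first recall some standard facts; compare Ref. [13]. The solution is smooth on $t\ge w$. Both $C$ and $R$ stay positive, because the memory terms are nonnegative. Moreover

$$C=C_0+Rf'(C)R^{\mathsf T},\qquad (C_0)_{tw}=R_{t0}R_{w0}+2T(RR^{\mathsf T})_{tw},\tag{A1}$$

where products denote integration over time. Indeed, both sides solve the same linear Volterra problem (1), with (3) matching their evolution on the diagonal.

Set $C_{-1}=0$ and $C_{n+1}=C_0+Rf'(C_n)R^{\mathsf T}$. These Picard iterates converge to $C$. Their increments are positive semidefinite by the Schur product theorem. Thus $C$ is positive semidefinite and $C\le1$. Cauchy–Schwarz for the kernel $f'(C)$ gives $E^2\le f'(1)$, so $\mu$ is bounded.

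Now assume monotonicity. Equation (2) gives $G\ge0$ for $w\ge t_0$, hence $\int_0^t\Sigma_{tu}\,du\lesssim1$. In particular $\chi_{tw}\lesssim1$ when $C_{tw}\ge\min J$. Also $|\partial_tC|\le\mu C$ and $|\partial_tR|\le\mu R$, so $|\partial_t\Sigma|\lesssim\Sigma$. Differentiating (3) and (1) now bounds $\dot\mu$ and $\partial_t^2C$. By interpolation, on any late time interval $I$ of length $\gtrsim1$ after $w$,

$$\sup_I|\partial_tC_{tw}|\lesssim\big(\operatorname{osc}_IC_{\cdot w}\big)^{1/2}.\tag{A2}$$

Intervals with level in $J$ have length $\gtrsim1$. Passing to a subinterval can only raise the level. Since $J\subset(q_0,1)$, an interval of any prescribed level in $J$ starts at every late time.

*Exact identities.—* Integrating (2) over the second time gives

$$G\chi_{tw}=1-P,\qquad P=\partial_t\chi_{tw}+\int_w^t\Sigma_{tu}(\chi_{tw}-\chi_{uw})\,du.\tag{A3}$$

Consequently

$$U\chi_{tw}=P-\big(1-\chi_{tw}/y(q)\big)^2.\tag{A4}$$

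Equation (1) reads $\Pi=A+M$, where

$$A=-\partial_tC_{tw}+\int_w^t\Sigma_{tu}(C_{uw}-q)\,du,$$

$$M=\int_0^w\big[\Sigma_{tu}(C_{wu}-C_{tu})+f'(C_{tu})(R_{wu}-R_{tu})\big]du-f'(q)\chi_{tw}.\tag{A5}$$

As a Volterra resolvent, $R$ also satisfies the adjoint equation

$$\partial_wR_{tw}=\mu(w)R_{tw}-\int_w^tR_{tu}\Sigma_{uw}\,du.$$

Integration gives $\int_w^tR_{tu}G_{uw}\,du=1-R_{tw}$. Subtracting (A3), we obtain

$$\int_w^tR_{tu}\big[G_{uw}-G_{tw}-f''(C_{tu})(\chi_{tw}-\chi_{uw})\big]du=\partial_t\chi_{tw}-R_{tw}.\tag{A6}$$

*Reduction of Theorem 1.—* We will prove the following statement.

**Proposition.** *If the solution is monotone and is regular on $J$, then $U_t$ does not tend to zero uniformly on $J$.*

To deduce Theorem 1, suppose that the dynamics is ultrametric on $J$. Take $q$ in a compact interval in the interior of $J$, and put $w=w_q(t)$ and $d=d([w,t])$. If $C_{tu}>q+d$, then $C_{uw}\le q+d$. The remaining $u\in[w,t]$ have $\Sigma_{tu}\,du$ measure $O(d)$. Thus (4) and (A2) give $P\to0$.

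The functions $\Psi_t$ and $G$ are bounded and equi-Lipschitz. Any subsequential limit satisfies $G\Psi=1$, $G'=-f''\Psi'$, and $\Psi'\le-1/K$ almost everywhere. Hence $\Psi=y$. By (A4), $U_t\to0$ on the smaller interval, contradicting the Proposition.

For the proof of the Proposition, suppose that $U_t\to0$ uniformly on $J$. Since $|U_t''|\lesssim1$, Eq. (6) gives $\Psi_t\to y$. For $q=C_{tw}$ away from the ends of $J$ and $w\le u\le t$,

$$\chi_{tw}-\chi_{uw}\asymp C_{uw}-q.\tag{A7}$$

This follows from (4) if $C_{uw}\in J$. Otherwise it follows from $\chi_{uw}\le\Psi_u(\max J)$. Therefore $P\asymp A>0$.

Where $U<0$, Eqs. (A4) and (6) give $|(\sqrt{-U})'|\gtrsim1$. Then $\sqrt{-U}$ grows at a fixed rate in one direction. Since $U_t\to0$, this is impossible away from the ends of the interval, so $U\ge0$ there.

A small nonnegative function with bounded second derivative satisfies $U'^2\lesssim U$ in the interior. Hence (A4) yields

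$$U\asymp P\asymp A>0\tag{A8}$$

on a smaller interval $J_*$. The rational function $\omega$ is not identically zero, since $y$ cannot be affine. We choose $J_*$ so that $\omega$ has no zero on it.

Restricting the integral in $A$ to $[w,u]$ gives

$$(C_{tu}-C_{tw})(C_{uw}-C_{tw})\lesssim U_t(C_{tw})\tag{A9}$$

for $w\le u\le t$ and $C_{tw}\in J_*$.

*Selection of times.—* Let $[c,c+\Delta]\subset J_*$, with $\Delta$ small, and put $\ell=\Delta^{14\rho+1}$. A *witness* for a time $t$ is a time $t^*\ge t$ such that

$$C_{t^*t}\ge c+\Delta,\qquad\int_c^{c+\Delta}U_{t^*}\,dq\le\ell^2\Delta^{15}.$$

An interval is *$(c,\Delta)$-quiet* if each of its times has a witness. A time $t$ is *flat at $b$* if, whenever $C_{tw}\in[b,b+\ell/2]$,

$$|\chi_{tw}-y(C_{tw})|\le K_1\ell\Delta^{14},\qquad d([w,t])\le K_1\ell\Delta^7.\tag{A10}$$

The constant $K_1$ is fixed by the next proof.

**Lemma 1.** *Let $I$ be $(c,\Delta)$-quiet, with level $a\in[c,c+2\Delta/3]$, and let $n=\lfloor\Delta/(24\ell)\rfloor$.*

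*(i) $I$ cannot be divided into $n$ or fewer intervals of level at least $a+2n\ell$.*

*(ii) For some $b\in[a,a+\Delta/6-\ell]$, $I$ contains an interval of level $b$ all of whose times are flat at $b$.*

*Proof.* Put $a_i=a+2i\ell$ and consider the cells $[a_i,a_{i+1}]$, $0\le i<2n$. Fix a witness $t^*$. All but at most $n/5$ cells satisfy

$$\int_{\rm cell}U_{t^*}\le\frac{10\ell^2\Delta^{15}}n,\qquad \operatorname{osc}_{\rm cell}X_{t^*}\le\Big(\frac{10K}n\Big)^{1/\rho},$$

by the definition of a witness and (5). Call these cells *good*.

Since $n\asymp\Delta^{-14\rho}$, on a good cell $U_{t^*}$ has mean $O(\ell^2\Delta^{14})$ and $U_{t^*}''$ has oscillation $O(\Delta^{14})$. Comparison with a quadratic polynomial gives

$$U_{t^*}\lesssim\ell^2\Delta^{14},\qquad|\Psi_{t^*}-y|\lesssim\ell\Delta^{14}\tag{A11}$$

throughout the cell.

We use the following counting observation. Let cell $i$ be good. Suppose that $u_0\le\dots\le u_m=t^*$, that each $[u_j,u_{j+1}]$ has level at least $a_{i+1}$, and that $C_{t^*u_0}\le a_i+3\ell/2$. Then the interior of the cell contains at least five of the values $C_{t^*u_j}$.

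Indeed, for $q\in[a_i+3\ell/2,a_i+7\ell/4]$, the time $w=w_q(t^*)$ lies in some $[u_j,u_{j+1}]$. As $C_{u_{j+1}w}-q\ge\ell/4$, Eq. (A9) gives $0\le C_{t^*u_{j+1}}-q\lesssim\ell\Delta^{14}$. Every such $q$ is therefore this close to one of the values.

For (i), take such a division and append a witness of the right endpoint of $I$. The observation applies to at least $4n/5$ cells with $i<n$. It produces $4n$ distinct values from at most $n+2$ times, a contradiction.

Suppose (ii) fails. Let $t_n$ be the left endpoint of $I$. For $n\le i<2n$, consider an interval of level $b_i=a_i+\ell/2$ starting at $t_i$. It lies in $I$, since otherwise $t_n,\dots,t_i$ would give a division forbidden by (i). Choose in it a time $t_{i+1}$ that is not flat at $b_i$. Finally append a witness $t^*$ of $t_{2n}$.

At least $4n/5$ cells with $i\ge n$ are good. By the observation, at most $(n+2)/5$ of them have $C_{t^*t_{i+1}}\le a_i+3\ell/2$. Choose a good cell for which the opposite inequality holds, and put $t=t_{i+1}$. Equation (A9) gives

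$$0\le C_{tw}-C_{t^*w}\lesssim\ell\Delta^{14}\tag{A12}$$

whenever $C_{t^*w}\in[a_i,a_i+5\ell/4]$. By monotonicity, this includes every $w$ with $C_{tw}\in[b_i,a_i+5\ell/4]$. Equations (4), (A11), and (A12) give the first bound in (A10).

For the second, let $q=C_{tw}\in[b_i,b_i+\ell/2]$, $e=\min(d([w,t]),\ell/4)$, and $u=w_{q+e}(t)$. Then $C_{uw}\ge q+e$. Applying (A9) at $t^*$ and using (A12),

$$e\big(e-O(\ell\Delta^{14})\big)\lesssim\ell^2\Delta^{14}.$$

So $t$ is flat at $b_i$ if $K_1$ is large enough, a contradiction. ∎

*Local estimate.—*

**Lemma 2.** *Let $I_0$ have level $b$, with $[b,b+\ell]\subset J_*$, and let all its times be flat at $b$. Then $I_0$ contains an interval $I'$ of level at most $b+\ell$ such that, for each $t\in I'$,*

$$|Q_t(q)|\lesssim\ell^2\Delta^{16}\quad\text{for some }q\in[b,b+\ell].$$

*Proof.* Put $L=\ell\Delta^6$. We call a quantity *negligible* if it is $O(\Delta^m)$ for every $m$.

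**Step 1: freezing the earlier history.** The function

$$W_\alpha(t)=\int_0^\alpha\big[f'(C_{tv})+f''(C_{tv})\big]R_{tv}\,dv,\qquad t\ge\alpha,$$

is bounded, and both terms of its integrand are nonincreasing in $t$.

We construct nested intervals $I_0\supset\dots\supset I_{10}$, with left endpoints $\alpha_j$. To *bisect* an interval means to split it into two parts of equal level. By flatness, this raises the level by $O(L\Delta)$.

Given $I_j$, bisect it and keep the right part. Then bisect repeatedly, always keeping the part on which $W_{\alpha_j}$ varies less. Stop when the level first reaches or exceeds $b+(j+1)L$, and call the result $I_{j+1}$. The process ends because every discarded part has length $\gtrsim1$.

At least a constant times $1/\Delta$ bisections are needed, so $W_{\alpha_j}$ has negligible variation on $I_{j+1}$. The initial choice of the right part ensures

$$C_{t\alpha_j}=b+jL+O(L\Delta),\qquad t\in I_{j+1}.\tag{A13}$$

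For $\alpha_0\le w\le\alpha_j$ we claim:

- **(a)** On $I_{j+2}$, the functions $C_{\cdot w}$ and $\chi_{\cdot w}$ have negligible variation and derivative.
- **(b)** For $u,t\in I_{j+3}$ and $q=C_{tw}$, the difference $U_u(q)-U_t(q)$ is negligible.

For (a), take $u<t$ in $I_{j+2}$, and put $q=C_{tw}$ and $e=C_{uw}-q$. Changing variables to $r=C_{tv}$,

$$W_{\alpha_{j+1}}(u)-W_{\alpha_{j+1}}(t)\gtrsim\int_q^{q+L/2}(q+e-r)_+\,dr\gtrsim\min(e,L)^2.$$

Thus $e$ is negligible. The rest of (a) follows from (A2) and (4).

For (b), split the integral in $P$ at $\alpha_{j+2}$. The later part and the derivative term are negligible by (a). In the earlier part, $\chi_{tw}$ varies negligibly with $t\in I_{j+3}$. So does $\Sigma_{t\cdot}$ in $L^1$, because its variation is bounded by that of $W_{\alpha_{j+2}}$. Hence $P$ varies negligibly. Now use (A4) and the bound on $U'$.

By flatness, $|U'|\lesssim\ell\Delta^{14}$ on $[b,b+\ell/2]$. Together with (b) for $j=0$, this gives

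$$|U_u(q)-U_t(q)|\lesssim L^2,\qquad u,t\in I_3,\quad q\in[b,b+10L].\tag{A14}$$

From now on fix $t\in I'=I_{10}$.

**Step 2: a second-moment bound.** For $w\in[\alpha_3,\alpha_6]$, put

$$q=C_{tw},\qquad z_u=C_{uw}-q,\qquad B(w)=\int_w^tR_{tu}z_u^2\,du.$$

The bracket in (A6) equals

$$Z_u+U_t(q)-U_u(q)-\big[f''(C_{tu})-f''(q)\big](\chi_{tw}-\chi_{uw}),$$

where

$$Z_u=\int_{w_q(u)}^w\big[f''(C_{uv})-f''(q)\big]R_{uv}\,dv\gtrsim z_u^2.$$

For $u\ge\alpha_9$, the terms other than $Z_u$ are negligible by (a) and (b). The range $u<\alpha_9$ has $R_{tu}\,du$ measure $O(L)$, and there $C_{tu}-q\lesssim L$. Equations (A6), (A7), and (A14), with Cauchy–Schwarz, give $B\lesssim L^3+L\sqrt{LB}$. Hence

$$B(w)\lesssim L^3,\qquad P\lesssim L^2.\tag{A15}$$

**Step 3: the recent history.** In $P-X_F(q)A$, the derivative terms and the range $u\ge\alpha_9$ are negligible. The remaining integrand is $\Sigma_{tu}$ times

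$$\chi_{tw}-\chi_{uw}-X_F(q)z_u=O\big(\ell\Delta^{14}+z_u^2/\ell\big).$$

This bound follows from flatness if $z_u\le\ell/4$, and from (A7) otherwise. Thus $|P-X_FA|\lesssim\ell^2\Delta^{18}$. Equation (A4) and flatness give $kU=P/X_F+O(\ell^2\Delta^{18})$. Therefore

$$|A-kU|\lesssim\ell^2\Delta^{18}.\tag{A16}$$

**Step 4: the earlier history.** Let $w\in[\alpha_5,\alpha_6]$. By convexity of $f'$, the part $u<\alpha_3$ of the integral in $M$ lies between $0$ and $W_{\alpha_3}(w)-W_{\alpha_3}(t)$. It is negligible.

Put $D(u)=\chi_{tu}-\chi_{wu}$. Then $D'=R_{wu}-R_{tu}$ and $D(w)=\chi_{tw}$, while $D(\alpha_3)$ is negligible by (a). Integration by parts gives, up to a negligible error,

$$M=\int_{r_0}^qf''(r)\big[X_t(r)\zeta(r)-D(u)\big]dr.$$

Here $r_0=C_{t\alpha_3}$, $u=w_r(t)$, and $\zeta(r)=C_{wu}-r$.

Average over $q\in[C_{t\alpha_5},C_{t\alpha_6}]$, an interval of length $\asymp L$. By Fubini and (A15), we can choose $q$ so that $\int_{r_0}^q\zeta^2\,dr\lesssim L^3$.

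Put $\Lambda=\ell\Delta^2$. Since $r+\zeta(r)$ is nondecreasing, the set where it is at most $b+\Lambda$ is an initial interval. On that interval $\zeta$ has size and total variation $O(\Lambda)$, and flatness gives

$$D=X_F(r)\zeta+O(\zeta^2+\ell\Delta^{14}).$$

The remaining term on that interval is bounded by another integration by parts:

$$\int f''(X_t-X_F)\zeta\,dr=-\int f''\zeta\,d(\Psi_t-y)=O(\Lambda\ell\Delta^{14}).$$

Outside that interval $\zeta\ge\Lambda/2$, so by (A7) the integrand is $O(\zeta^2/\Lambda)$. Altogether

$$|M|\lesssim\Lambda\ell\Delta^{14}+L^3/\Lambda\lesssim\ell^2\Delta^{16}.$$

Since $Q=A-kU+M$, the lemma follows from (A16). ∎

*Proof of the Proposition.—* Let $I$ be $(c,\Delta)$-quiet with level $c$. We show that it contains a $(c+\Delta/2,\Delta/6)$-quiet interval of level $c+\Delta/2$, with witnesses in $I$.

Lemmas 1 and 2 give $I'\subset I$ of level at most $c+\Delta/6$. Each time in $I'$ has $|Q(q_1)|\lesssim\ell^2\Delta^{16}$ at some $q_1\in[c,c+\Delta/6]$. Let $I^+$ be an initial part of $I'$ of level $c+\Delta/2$.

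For $t\in I^+$, let $F$ be an interval of level $c+2\Delta/3$ starting at $t$. It lies in $I'$, since otherwise $t$ would divide $I'$ into two parts forbidden by Lemma 1(i). Apply both lemmas to $F$. This gives $t^*\in F$ with $|Q_{t^*}(q_2)|\lesssim\ell^2\Delta^{16}$ at some $q_2\in[c+2\Delta/3,c+\Delta]$.

Integrate (7) from $q_1$ to $q_2$. Since $U\ge0$ and $\omega$ has no zero,

$$\int_{c+\Delta/2}^{c+2\Delta/3}U_{t^*}\,dq\lesssim\ell^2\Delta^{16}=\Delta^{28\rho+18}.$$

For small $\Delta$, the integral is thus below $(\Delta/6)^{28\rho+17}$, which is the witness threshold for the new window. Also $C_{t^*t}\ge c+2\Delta/3$. So $I^+$ is quiet as claimed.

Now fix a small $\Delta$. Since $U_t\to0$, a sufficiently late interval $I$ of level $c$ is quiet, each time being its own witness. Iteration produces times in $I$ and windows in $J_*$ on which the mean of $U$ tends to zero. But $U$ is continuous and, by (A8), positive on the compact set $I\times J_*$. This contradiction proves the Proposition and Theorem 1. ∎

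*Endpoint conditions.—*

**Lemma 3.** *Let $T=0$, $f''(0)>0$, and $q_0<1$. Assume monotonicity, regularity on compact intervals in $(q_0,1)$, and $\Psi_t\to\Psi$ there. Then $U_t$, $\Pi_t$, and $P_t$ converge on $(q_0,1)$. The limits satisfy $P\ge0$ and, taking one-sided values at the ends,*

$$\Psi(1)=y(1),\qquad U(1)=\Pi(1)=P(1)=0,\qquad U(q_0)\le0\le\Pi(q_0).$$

*If $q_0=0$, then $\Pi(0)=0$.*

*Proof.* Since $f''(0)>0$, the total response $\chi_{t0}$ is bounded. By (3), $U_t$ and $\Pi_t$ extend to equi-Lipschitz functions on $[0,1]$:

$$U_t(q)=2\sqrt{f''(q)}-\mu+\int_0^t\big[f''(C_{tu})-f''(q)\big]_+R_{tu}\,du,$$

$$\Pi_t(q)=-(1-q)\mu+\int_0^t\big[(C_{tu}-q)f''(C_{tu})+f'(C_{tu})-f'(q)\big]_+R_{tu}\,du.$$

In particular $\Pi_t(0)=\Pi_t(1)=0$. The argument for (A7) uses only (4) and convergence of $\Psi_t$, so $P_t(q)\ge0$ for large $t$.

By (A1), $C$ is the covariance of a Gaussian process obeying

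$$\dot x_t=-\mu x_t+\int_0^t\Sigma_{tu}x_u\,du+\eta_t,$$

where $\eta$ has covariance $f'(C)$. Pairing this equation with $\dot x_t$ gives $\langle\dot x_t^2\rangle=-\dot E$. Hence $x_{t+1}-x_t\to0$ in $L^2$. By (A2), $\partial_tC\to0$, and therefore $t-w_q(t)\to\infty$. Since $R_{tu}\ge e^{-(t-u)\sup\mu}$, the number $\psi=\Psi(1)$ is positive.

Fix $q<q'<1$ in (A3). If $C_{uw}\le q'$, then $\chi_{uw}\ge\psi-o(1)$. Otherwise $C_{tu}\le q+\sqrt{2(1-q')}$, and the weight of these $u$ vanishes as $q'\to1$. Thus $\limsup_tP_t(q)\lesssim\Psi(q)-\psi$. Letting $q\to1$ in (A4),

$$U_t(1)=2\sqrt{f''(1)}-\mu(t)\longrightarrow-\frac{(1-\psi/y(1))^2}{\psi}.$$

Suppose this limit is negative. Comparison with (2), with $f''(C)$ replaced by $f''(1)$, then gives $R_{tw}\le e^{-\kappa(t-w)}$ for large $w$ and some $\kappa>0$. This makes $\Psi$ constant, contrary to (4). So $\psi=y(1)$. Convergence and the conditions at $q=1$ now follow from (6) and (A4).

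For the lower end, fix $\alpha\ge t_0$ and put $r=\lim_tC_{t\alpha}$. Choose $t_m\to\infty$ along which $\chi_{t\alpha}$ tends to its lower limit and $\partial_t\chi_{t\alpha}\to0$. Equation (A3) gives

$$\limsup_mP(t_m,\alpha)\lesssim\int_\alpha^\infty\lim_tR_{tu}\,du.$$

The right side tends to zero as $\alpha\to\infty$, while $r\to q_0$. Equation (A4) and equicontinuity give $U(q_0)\le0$.

Finally, let $q>q_0$ and $w=w_q(t_m)$. Dropping nonnegative terms in (A5) gives

$$\Pi_{t_m}(q)\ge-\big[f'(q)-f'(r)\big]\chi_{t_mw}-f'(r)\big(\chi_{t_m\alpha}-\chi_{w\alpha}\big).$$

The last parenthesis has nonpositive upper limit. Letting $m\to\infty$, then $\alpha\to\infty$ and $q\to q_0$, yields $\Pi(q_0)\ge0$. ∎

*Asymptotic energy.—* The next lemma is an equality case of the algorithmic bound. Its Cauchy–Schwarz argument is modeled on the martingale bound of Ref. [6]. It requires neither monotonicity nor regularity.

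**Lemma 4.** *At $T=0$, $E_\infty\ge E_{\rm alg}$. Equality implies $C_{tw}\to0$ for every fixed $w$.*

*Proof.* Use the iterates following (A1), and put $r_n=(C_n)_{tt}$, so that $r_{-1}=0$ and $r_n\uparrow1$. The kernel $S_n=f'(C_n)-f'(C_{n-1})$ is positive semidefinite, and $RS_nR^{\mathsf T}=C_{n+1}-C_n$. Hence

$$-E(t)=\sum_{n\ge0}(RS_n)_{tt}\le\sum_{n\ge0}\sqrt{(r_{n+1}-r_n)\big(f'(r_n)-f'(r_{n-1})\big)}.$$

Since $f'(r_n)-f'(r_{n-1})\le\sqrt{f''(r_n)}\int_{r_{n-1}}^{r_n}\sqrt{f''}$, the arithmetic–geometric mean inequality gives

$$-E(t)\le\frac12\sum_{n\ge0}(r_{n+1}-r_n)\sqrt{f''(r_n)}+\frac12|E_{\rm alg}|.$$

The sum is a lower Riemann sum on $[r_0,1]$ for the strictly increasing function $\sqrt{f''}$. This proves the bound. Equality in the limit forces $r_n(t)\to0$ for every $n$.

Both $C_n$ and $C-C_n$ are positive semidefinite, so

$$C_{tw}\le\sqrt{r_n(t)}+\sqrt{1-r_n(w)}.$$

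Let $t\to\infty$ and then $n\to\infty$. ∎

*Proof of Theorem 2.—* Since $y$ is concave, it is bounded, so $f''(0)>0$. Also $\omega>0$ except at finitely many points. Suppose $q_0<1$ and use the limits of Lemma 3.

By (A4) and (6), $U'\ne0$ wherever $U<0$. Since $U(1)=0$, the set $\{U<0\}$ is an initial interval $(q_0,a)$, possibly empty, on which $U'>0$. In either case $U(a)=0$, because $U(q_0)\le0$.

On $(q_0,a)$ we have $\Pi'=kU'-U>0$. Thus $\Pi(a)\ge0$, with strict inequality if $a>q_0$. Integrating (7),

$$0=Q(1)=\Pi(a)+\int_a^1\omega U\,dq.$$

This also holds if $a=0$, since then $|U(q)|\lesssim qf'''(q)$ and $kU\to0$ at the origin.

Both terms on the right are nonnegative. Hence $a=q_0$ and $U\equiv0$ on $(q_0,1)$, contradicting the Proposition. Therefore $q_0=1$, and Lemma 4 gives $E_\infty>E_{\rm alg}$. ∎

*Proof of Theorem 3.—* Suppose $q_0=0$. The scale endpoints are the zeros of $P$. Equations (A3) and (6) give $P'=X\Pi'$ almost everywhere, where $X=-\Psi'$ is locally bounded away from zero.

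Since $P\ge0$ and $\Pi'$ is continuous, $\Pi'=0$ at every interior zero of $P$. There $\Psi=y$ and $U=0$. By the Proposition, the zeros contain no interval.

On each component $(a,b)$ of $\{P>0\}$, both $X$ and $P-X\Pi$ are constant. Integrating down from $\Pi(1)=0$ shows that $\Pi$ vanishes at all zeros of $P$. Since also $\Pi(0)=0$, we have $P=X\Pi$ on each component, with zeros at both ends.

At $b$, the conditions $\Pi'=0$ and $\Pi''\ge0$ give $X\ge X_F(b)$. In the same way $X\ge X_F(a)$ if $a>0$. In all cases $\Pi'(a)\ge0$ gives $\Psi(a)\le y(a)$, and hence

$$X\le\frac1{b-a}\int_a^bX_F\,dq.$$

For these mixtures, $X_F$ increases strictly up to some $q_*>0$ and decreases strictly afterward. The inequalities therefore force $a<q_*<b$. So there is at most one component. Since the zeros contain no interval, that component is $(0,1)$.

Now $\Psi(0)=y(1)+X$ and $G(0)=\sqrt{f''(1)}-Xf'(1)$. The condition $G(0)\Psi(0)=1$ gives $\Psi(0)=\sqrt{f''(1)}/f'(1)$, the marginal one-step solution of Ref. [4]. The inequality $\Psi(0)\le y(0)$ becomes

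$$f''(0)f''(1)\le f'(1)^2,$$

which is $\lambda\le s/[3(s-2)]$. This contradicts the hypothesis. Hence $q_0>0$, and Lemma 4 gives $E_\infty>E_{\rm alg}$. ∎
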